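# Learning Optimal Network Prices from Clipped Flows under Unknown Elasticities and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Optimal Network Pricing (ONP) model of Li, Ang and Stein, prices shift latent demand linearly, and each route's flow is that demand clipped to the route's capacity. Empty and saturated routes form Dead Zones, where flows do not reveal the price response. The existing analysis takes the elasticity matrix and unclipped Gaussian samples as inputs, and its sample bound diverges as routes enter a Dead Zone.

We prove that none of this information is needed. A platform that sees only clipped flows, and knows only the signs of the elasticities and a bound $W$ on their size, attains regret and cumulative constraint violation $\tilde O(n^{9/4}W^4\sqrt T)$ against the global optimum on $n$ routes. The noise may have any joint distribution, and no price needs to give uncensored data. The result extends to all polynomial costs and constraints of bounded degree, without convexity.

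We also determine the value of knowing the signs. With $k$ unknown signs per route, the minimax regret over this class is $\min\{T,\sqrt{2^kT}\}$, up to factors polynomial in the problem size and $\log T$. The main tool is a randomized probe toward extreme prices. It certifies that no demand is hidden just beyond the prices tried so far.

## 1 Introduction

A platform that prices a network observes the traffic carried, not the traffic wanted. A full route does not show how many users were turned away. An empty route does not show how large a discount would attract some. The platform must find good prices from these observations, and it pays for every experiment.

**Clipped Flows.** Li, Ang and Stein [1] model the response of oblivious users to a price vector $p$ as
$$x=\Pi_{[0,x_{\max}]}(Bp+\zeta).$$
They seek the price that minimizes expected congestion subject to expected demand constraints, called the projected performative optimum. Their solver receives $B$ and samples of $\zeta$ itself. Their sample bound grows as $\pi_{\min}^{-4}$, where $\pi_{\min}$ is the smallest probability that a route is neither empty nor full. At the solution of their GÉANT experiment they report $\pi_{\min}\approx0$.

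**The Learning Question.** Can the global optimum be learned from the flows alone, at the rate available without clipping? There are two obstacles.

First, in $d$ dimensions a clipped linear response can be flat everywhere except near one of $2^d$ corners. Flat regions of this kind make ReLU bandits exponentially hard [7, 8].

Second, estimating the model to accuracy $\epsilon$ in a separate exploration phase takes order $\epsilon^{-2}$ rounds at bad prices. This leads to regret $T^{2/3}$. For regret $\sqrt T$, only order $\epsilon^{-1}$ such rounds are affordable.

**Contribution and Organization.** We answer the question positively. The model is in §2.

1. **Theory (§3).** We prove a $\sqrt T$ regret bound that is polynomial in the dimension and uniform over all noise laws. A lower bound matches its dependence on $T$ and its exponential dependence on the number of unknown signs.
2. **Algorithm (§4, §5).** We give a procedure that certifies predictions to accuracy $O(\epsilon)$. It spends order $\epsilon^{-2}$ rounds at the prices it is asked about and only order $\epsilon^{-1}$ rounds elsewhere. It never identifies $B$ or the noise law.
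3. **Application (§3).** The law of demand and the substitution pattern assumed in [1] fix every sign. ONP is therefore learnable at the optimal rate in $T$, with no dependence on $\pi_{\min}$.

The results are statistical. One step of the algorithm is a global search over prices, which we do not claim is efficient in high dimension. Proofs are in the Appendix.

**Basic notation.** $\Pi$ clips each coordinate to $[0,1]$. The notation $\tilde O$ hides constants and powers of logarithms of the problem parameters. These constants and powers depend only on the degree $q$ defined in §2.

### 1.1 Literature Review

**Decision-Dependent Optimization.** Performative optimality was introduced in [2]. Jagadeesan, Zrnic and Mendler-Dünner [3] obtain $\tilde O(\sqrt T)$ regret for unclipped location families, where regression recovers $B$. Clipped families fall under their general result for Lipschitz distribution maps, whose worst-case rate is $T^{(d+1)/(d+2)}$.

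**Pricing with Censored Demand.** Xu, Wang, Chen and Wang [4] obtain $\tilde O(\sqrt T)$ regret for one product with linear demand. They assume bounded noise with a Lipschitz distribution function, and a known price at which demand is never censored. Zhang, Wang and Luo [5] show that the rate is $T^{2/3}$ for one product with general monotone demand. Both papers allow capacity to vary over time, whereas ours is fixed, as in [1]. In [6] the seller also chooses the inventory of a single product.

**Bandits with Flat Regions.** Exponential lower bounds for ReLU rewards appear in [7, 8], and [9] studies the initial cost of exploring a known nonlinear link. We show that in clipped pricing the exponential cost comes entirely from not knowing where each route's demand is largest and smallest.

| Work | Prices | Demand | Uncensored data needed | Guarantee |
|---|---|---|---|---|
| [1] | many | known $B$, Gaussian noise | yes | $\pi_{\min}^{-4}$ samples (see Remark 2.1) |
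| [3] | many | location family | yes | $\sqrt T$ |
| [3] | many | Lipschitz map | no | $T^{(d+1)/(d+2)}$ |
| [4] | one | linear, regular noise | at one known price | $\sqrt T$ |
| [5] | one | monotone | no | $T^{2/3}$ |
| **Here** | **many** | **unknown $B$, any noise** | **no** | $\mathrm{poly}(n,d,W)\sqrt T$ |

**Borrowed Tools.** Using quantiles to undo censoring goes back to Powell [10]. Predictors that either answer accurately or ask for data come from [11], layered accuracy levels from [12], and determinant doubling from [13]. The pooled threshold counts of §5.1 are a multivariate form of those in [5]. To our knowledge, the probes of §4 and their analysis are new.

## 2 Formulating Online Network Pricing

There are $n$ routes and a known compact convex price set $P\subseteq[0,1]^d$. Flows are measured as fractions of capacity. In round $t$ the platform posts $p_t\in P$ and observes only
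$$x_t=\Pi(Bp_t+\zeta_t)\in[0,1]^n.$$

> **(A1) Unknown response.** The vectors $\zeta_t$ are i.i.d. with an arbitrary unknown law on $\mathbb R^n$. The matrix $B$ is unknown. Its rows satisfy $\|b_r\|_1\le W$ for a known integer $W\ge1$.

Thus prices can move a route's latent demand by at most $W$ times its capacity. The noise may have atoms, heavy tails and any dependence across routes. It includes the baseline demand.

> **(A2) Anchors.** For each route $r$, the platform knows a set $\mathcal A_r\subseteq P$ of at most $A$ prices, called anchors. This set contains a maximizer and a minimizer of $\langle b_r,p\rangle$ over $P$.

Suppose $P=[0,1]^d$, and each row of $B$ has at most $k$ entries that are not known to be nonnegative or nonpositive. Enumerating those coordinates gives (A2) with $A=2^{k+1}$. Flows at the anchors may be fully censored.

**Objective and constraints.** Let $\mathcal I$ be a set of $M$ tuples of routes, each of length at most $q$, with repetitions allowed. For $I=(r_1,\dots,r_\ell)$, let $\mu_I(p)=\mathbb E[x_{r_1}\cdots x_{r_\ell}]$ at price $p$.

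> **(A3) Polynomial costs.** The objective $f_0$ and finitely many constraints $f_j\le0$, $j\ge1$, have the form
> $$f_j(p)=c_{j,\emptyset}(p)+\sum_{I\in\mathcal I}c_{j,I}(p)\,\mu_I(p).$$
> The coefficients are known and continuous. For each $j$ and $p$, their absolute values sum to at most 1. A feasible price exists.

Let $p^*$ be a global optimum, and define
$$\mathrm{Gap}(p)=\max\Big\{0,\ f_0(p)-f_0(p^*),\ \max_{j\ge1}f_j(p)\Big\},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathrm{Gap}(p_t).$$
We have $\mathrm{Gap}\le2$. The quantity $\mathrm{Reg}_T$ bounds both excess cost and constraint violation, with no cancellation between rounds.

**ONP.** After rescaling, the problem of [1] has $P=[0,1]^n$, $q=2$ and $M\le2n^2$. Its matrix $B$ has a negative diagonal and nonnegative off-diagonal entries, so $A=2$. Assumption (A3) also covers quartic road latencies ($q=5$) and multi-product revenue $\sum_rp_rx_r$ ($q=1$).

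**Remark 2.1 (Convexity is not available).** The strong convexity asserted in [1] does not hold in general. Take one route with cost $x^2$, and let $y=\zeta-p$ be Gaussian with variance $\sigma^2$ and density $\varphi_p$. Integration by parts gives
$$\frac{d^2}{dp^2}\,\mathbb E[\Pi(y)^2]=2\,\mathbb P(0<y<1)-2\varphi_p(1).$$
The Hessian in [1] omits the last term. When $y$ has mean 1, the expression tends to $-\infty$ as $\sigma\to0$. Our proofs use no convexity of the $f_j$.

## 3 Regret and Sample Complexity

Define
$$D=n\,d^{7/2}W^8+M\big(\sqrt d\,W^3\big)^q+A\,n\,d^3W^6.$$

**Theorem 3.1 (Learning from Clipped Flows).** *Under (A1)–(A3), with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\tilde O\big(\sqrt{DT}\big).$$
*For ONP, this is $\tilde O(n^{9/4}W^4\sqrt T)$.*

No property of the noise law enters the bound. The same procedure can also learn the entire landscape.

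**Corollary 3.2 (Sample Complexity).** *With probability at least $1-\delta$, $\tilde O(D/\epsilon^2)$ rounds suffice to estimate every $f_j$ within $\epsilon$, uniformly on $P$, and to output a price with $\mathrm{Gap}\le2\epsilon$.*

**Theorem 3.3 (Cost of Unknown Signs).** *There is an absolute constant $c>0$ such that the following holds for all $k\ge0$ and $T\ge1$.*

*(i) Take one route, $P=[0,1]^{k+1}$, $q=1$ and $W=4(k+1)$, with one sign known and $k$ unknown. There is an objective for which every algorithm has $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\sqrt{2^kT}\}$ on some instance.*

*(ii) For ONP with one route and known $B$, every algorithm has $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt T$ on some instance.*

For fixed $q$, $d>k$ and $W\ge4(k+1)$, the two theorems show that the minimax regret with $k$ unknown signs per route is $\min\{T,\sqrt{2^kT}\}$, up to a factor $\mathrm{poly}(n,d,W,\log T)$.

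## 4 Charting a Route across Dead Zones

Fix one route and drop its subscript. Write $\theta(p)=\langle b,p\rangle$, whose range on $P$ has length at most $W$. Define
$$\alpha(\theta)=\mathbb P(\zeta\le-\theta),\qquad \beta(\theta)=\mathbb P(\zeta<1-\theta),\qquad \pi(\theta)=\beta(\theta)-\alpha(\theta).$$
Here $\pi$ is the activation probability of [1].

If $\pi$ is about $\rho$, then $\epsilon^{-2}$ samples locate $\theta$ only to within $\epsilon/\rho$. This is enough, because expected flows then depend on $\theta$ with slope $\rho$. The difficulty is extrapolation. A slightly different price may bring a large, previously censored mass of noise into $(0,1)$, and the same error then becomes costly. We group the prices tried so far into *charts*, within which this provably does not occur.

**Parameters.** Fix $\epsilon\in(0,1/2]$, a horizon $T$ and a confidence level $\delta\in(0,1)$. For $\gamma\le1/8$, put
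$$\tau=\frac\gamma W,\qquad \Lambda=\frac{2\ln(1/\tau)}{1+\tau},\qquad m=\max\{s\in\mathbb N:2^{s-1}\le(1+s/\tau^2)^d\},$$
$$C=\sqrt m,\qquad \eta=\frac1{200W\Lambda C}.$$
Let $\gamma$ be the largest power of $1/2$, at most $1/8$, such that
$$324\,W(C+W)\,\gamma\le\epsilon\eta.\tag{1}$$
Then $\Lambda\ge1$, $8\gamma\le\epsilon$, and
$$m=\tilde O(d),\qquad 1/\eta=\tilde O(W\sqrt d),\qquad 1/\gamma=\tilde O(W^3d/\epsilon).\tag{2}$$
Set
$$L=\ln\Big(\frac{2T}{\delta}\Big[1+A+M\big(T(2W+2)/\gamma\big)^q\Big]\Big),\qquad g(s)=\frac{\mathbf 1\{s\ge\tau\}}{\Lambda(1+\tau-s)}\quad(0\le s\le1).$$
The function $g$ is nondecreasing, and $g(s)/s$ is a probability density on $[\tau,1]$.

### 4.1 Surveys

A *survey* of the route at price $p$ has four steps.

1. **Label.** Post $p$ for $\lceil L/\gamma^2\rceil$ rounds. Let $\hat\alpha$ and $\hat\beta$ be the fractions of flows equal to 0 and below 1, respectively. Let $\rho$ be the smallest of $8\gamma,16\gamma,32\gamma,\dots$ that is at least $\hat\beta-\hat\alpha$. The *label* of $p$ is $(\rho,i)$, where $i=\lfloor8\hat\alpha/\rho\rfloor$.

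2. **Trimmed mean.** If $\rho=8\gamma$, set $\hat\theta(p)=0$. Otherwise, with $\hat Q$ the empirical quantile function of these flows, set
$$\hat\theta(p)=\frac8\rho\int_{(i+2)\rho/8}^{(i+3)\rho/8}\hat Q(v)\,dv.$$

3. **Probes.** Let $\kappa=\lfloor\eta/(2\rho)\rfloor$. For each anchor $a$, run $\lceil L/\eta^2\rceil$ independent probes. A *probe* draws $S$ with density $g(s)/s$ and, independently, $\omega$ uniform on $[0,\gamma]$. It posts $a+S(p-a)$ for $\kappa$ rounds, and succeeds if at least one of the route's flows lies in $(\omega,1-\gamma+\omega)$. Let $\hat H_a(p)$ be the success frequency.

4. **Filing.** A chart is a list of surveyed prices with a common label. Its first price is its *founder*. Append $p$ to the oldest chart with its label whose founder $p^1$ satisfies $\max_a|\hat H_a(p)-\hat H_a(p^1)|\le5\eta$. If there is none, $p$ founds a new chart.

Only step 3 posts prices other than $p$. Its length scales as $1/\gamma$, whereas the length of step 1 scales as $1/\gamma^2$.

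Call a survey *accurate* if the empirical distribution function in step 1 is uniformly within $\gamma$ of the true one, and each $\hat H_a(p)$ is within $\eta$ of its success probability.

### 4.2 Extrapolation within a Chart

A chart $(p^1,\dots,p^s)$ *covers* $p\in P$ if, for some $w\in\mathbb R^s$ and $w'\in\mathbb R^d$,
$$p-p^1=\sum_{j=1}^sw_j(p^j-p^1)+\tau w',\qquad \|w\|_2^2+\|w'\|_2^2\le1.\tag{3}$$
Using the solution of least norm, define the *index* $\iota(p)$ as $\sum_jw_j(\hat\theta(p^j)-\hat\theta(p^1))$, clipped to $[-W,W]$. A covered price stays covered as the chart grows. We survey a route only at prices that none of its charts covers.

**Lemma 4.1 (No Hidden Mass).** *Suppose all surveys are accurate. At any time, each chart with label $(\rho,i)$ has an interval $Z\subset\mathbb R$ with the following properties.*

*(i) If the chart covers $p$ and $y\in(3\gamma,1-3\gamma)$, then $y-\theta(p)\in Z$.*

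*(ii) Every index computed from the chart satisfies*
$$|\iota(p)-(\theta(p)-\theta(p^1))|\le e_\rho:=18(C+W)\gamma/\rho.$$

*(iii) $\mathbb P(\zeta\in Z)\le18W\rho/\eta$.*

*In particular, $e_\rho\,\mathbb P(\zeta\in Z)\le\epsilon$ by (1).*

Part (iii) is the central step. If a large mass lay just beyond a chart, probes from the near end of the chart would find it noticeably more often than probes from the far end. The two ends would then not have been filed together.

**Lemma 4.2 (Few Charts).** *Suppose all surveys are accurate. Each chart holds at most $m$ prices, and each route has at most $G=\tilde O(W^2\sqrt d)$ charts.*

The filing test involves $A$ numbers, but $G$ does not grow with $A$. This is why Theorem 3.1 has the optimal factor $\sqrt A$.

## 5 Optimistic Pricing with Certified Moments

### 5.1 Certifying Joint Moments

Congestion depends on the joint law of the flows. We estimate it by pooling threshold events across prices.

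Suppose $p$ is covered on every route. For each route use its oldest covering chart, with index $\iota_r(p)$. For $I=(r_1,\dots,r_\ell)$, let
$$R_I(p)=\{z\in(\gamma\mathbb Z)^\ell:\ 3\gamma<z_j+\iota_{r_j}(p)<1-3\gamma\ \text{ for all }j\}.$$
Keep one table for each $I$ and each choice of charts for its routes. To *record* at $p$, post $p$ once. For every $I$ and every $z\in R_I(p)$, add the bit
$$Y_p(z)=\prod_{j=1}^\ell\mathbf 1\{x_{r_j}>z_j+\iota_{r_j}(p)\}$$
to entry $z$ of the corresponding table.

Let $N(z)$ and $\bar Y(z)$ be the count and mean of that entry, with $\bar Y(z)=0$ if it is empty. Define
$$\hat\mu_I(p)=\gamma^\ell\sum_{z\in R_I(p)}\bar Y(z),\qquad \mathrm{wid}_I(p)=\gamma^\ell\sum_{z\in R_I(p)}\sqrt{\frac{2L}{N(z)+1}}.$$
Substituting $\hat\mu_I$ in (A3) gives estimates $\hat f_j$.

A price is *certified* if it is covered on every route and $\mathrm{wid}_I(p)\le\epsilon$ for every $I$. For an uncertified price, $\mathrm{Update}(p)$ surveys a route on which $p$ is not covered. If there is no such route, it records at $p$.

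**Proposition 5.1 (Certification).** *Call Update on any adaptively chosen sequence of uncertified prices, for at most $T$ rounds. With probability at least $1-\delta$:*

*(i) every certified price satisfies $|\hat f_j(p)-f_j(p)|\le4q\epsilon$ for all $j$, at all times;*

*(ii) in total, $\tilde O(D/\epsilon^2)$ rounds are spent at the prices passed to Update, and $\tilde O(D/\epsilon)$ rounds are spent on probes.*

### 5.2 The Algorithm

Each $\mu_I$ is $qW$-Lipschitz in the maximum norm. We can therefore fix in advance a finite set $P_0\subseteq P$ such that every $p\in P$ has some $p'\in P_0$ with $\max_j|f_j(p)-f_j(p')|\le1/T$.

> **Algorithm 1: Optimistic Pricing with Dead Zone Probes**
>
> Let $\epsilon_{\min}$ be the largest power of $1/2$ that is at most $\min\{1/2,\sqrt{D/T}\}$. Keep a separate copy of §5.1, with confidence parameter $\delta/T$, for each level $\epsilon=1/2,1/4,\dots,\epsilon_{\min}$. At level 1, regard every price as certified, with $\hat f_j=0$.
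>
> Repeat until $T$ rounds have elapsed:
> 1. For each $p\in P_0$, let $\epsilon(p)$ be the smallest level such that $p$ is certified at that level and all larger ones. Using the estimates of that level, put $f_j^-(p)=\hat f_j(p)-4q\epsilon(p)$.
> 2. Choose $p\in P_0$ minimizing $f_0^-$ subject to $f_j^-(p)\le1/T$ for all $j\ge1$. If no price qualifies, choose any.
> 3. If $\epsilon(p)>\epsilon_{\min}$, call $\mathrm{Update}(p)$ at level $\epsilon(p)/2$. Otherwise post $p$ once.

A price passed to level $\epsilon$ has gap $O(\epsilon)$, and a probe has gap at most 2. By Proposition 5.1, each kind of round therefore contributes $\tilde O(D/\epsilon)$ regret at that level.

## 6 Conclusion

Capacity clipping does not change the $\sqrt T$ rate at which globally optimal prices can be learned. This holds for every noise law, and the dependence on dimension is polynomial when the signs of the elasticities are known. Each unknown sign per route multiplies the minimax regret by $\sqrt2$, up to polynomial factors overall.

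**Future works.** We have not optimized the powers of $n$, $d$ and $W$. Three extensions remain open: projections onto sets other than boxes, capacities that vary over time, and replacing the search in Algorithm 1 by calls to an offline ONP solver.

## 7 Appendix

### 7.1 Two Facts about Accurate Surveys

**Labels.** Let a surveyed price have label $(\rho,i)$ and shift $\theta$. Since $\gamma\le\rho/8$,
$$\alpha(\theta)\ge(i-1)\rho/8,\qquad \beta(\theta)\le\hat\alpha+\rho+\gamma\le(i+10)\rho/8.$$
Hence, if $\theta_1\le\theta_2$ belong to surveyed prices with this label,
$$\mathbb P(-\theta_2<\zeta<1-\theta_1)=\beta(\theta_1)-\alpha(\theta_2)\le2\rho.\tag{4}$$
In particular, $\pi\le2\rho$ on $[\theta_1,\theta_2]$.

**Probes.** Fix the label, and hence $\kappa$. Write $\theta_a=\theta(a)$. A probe from a price with shift $\theta$ succeeds with probability
$$H_a(\theta)=\mathbb E\,h(\theta_a+S(\theta-\theta_a)),$$
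where
$$h(\theta)=\frac1\gamma\int_{\theta-\gamma}^{\theta}\Big[1-\big(1-\mathbb P(0<t+\zeta<1-\gamma)\big)^\kappa\Big]dt.$$
Both $h$ and $H_a$ are $(1/\gamma)$-Lipschitz. Also $h\le\kappa\pi$, so (4) gives
$$h\le\eta\quad\text{between the shifts of any two surveyed prices with this label.}\tag{5}$$

For $u=\theta_a-\theta>0$, the substitution $v=Su$ gives
$$H_a(\theta)=\int_0^uh(\theta_a-v)\,g(v/u)\,\frac{dv}v.\tag{6}$$
For $0\le v_0\le v_1\le u_2\le u_1$ with $u_2>0$, we have
$$\int_{v_0}^{v_1}\big[g(v/u_2)-g(v/u_1)\big]\frac{dv}v=\int_{u_2}^{u_1}\big[g(v_1/u)-g(v_0/u)\big]\frac{du}u.\tag{7}$$
Indeed, with $\Gamma$ the distribution function of $S$, both sides equal
$$\Gamma(v_1/u_2)-\Gamma(v_1/u_1)-\Gamma(v_0/u_2)+\Gamma(v_0/u_1).$$
The integrand on the left of (7) is nonnegative because $g$ is nondecreasing.

### 7.2 Proof of Lemma 4.1

Let $\theta_{\rm lo}$ and $\theta_{\rm hi}$ be the extreme shifts among the chart's prices, and let $\Delta=\theta_{\rm hi}-\theta_{\rm lo}$. Let $\theta^-$ and $\theta^+$ be the extreme shifts on $P$. Define
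$$\theta_{\rm up}=\max\big\{\theta_{\rm hi},\ \min\{\theta_{\rm hi}+C\Delta,\theta^+\}-2\gamma\big\},$$
$$\theta_{\rm dn}=\min\big\{\theta_{\rm lo},\ \max\{\theta_{\rm lo}-C\Delta,\theta^-\}+2\gamma\big\},$$
and set $Z=(-\theta_{\rm up},\,1-\theta_{\rm dn})$.

**Part (i).** In (3) we have $\|w\|_1\le C$, because a chart has at most $m$ prices. That bound is proved in Step 1 of §7.3, independently of this lemma. Also $|\tau\langle b,w'\rangle|\le\gamma$. A covered price therefore satisfies $|\theta(p)-\theta(p^1)|\le C\Delta+\gamma$. Since $\theta(p)\in[\theta^-,\theta^+]$, we get
$$\theta_{\rm dn}-3\gamma\le\theta(p)\le\theta_{\rm up}+3\gamma,$$
which gives (i).

**Part (ii).** If $\rho=8\gamma$, the index is 0 and its error is at most $W\le e_\rho$.

Otherwise $\rho/2<\hat\beta-\hat\alpha\le1$ at each price of the chart. At such a price, with shift $\theta$,
$$\alpha(\theta)\le\hat\alpha+\gamma\le(i+2)\rho/8,\qquad \beta(\theta)\ge\hat\alpha+\rho/2-\gamma\ge(i+3)\rho/8.$$
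So the band $U=((i+2)\rho/8,(i+3)\rho/8)$ lies in $(\alpha(\theta),\beta(\theta))$. On this band the quantile function of the flow is $\theta+Q(v)$, where $Q$ is the quantile function of $\zeta$.

The $L^1$ distance between two quantile functions equals the $L^1$ distance between their distribution functions. For the empirical and true flows this is at most $\gamma$. Hence
$$\Big|\hat\theta-\theta-\frac8\rho\int_UQ(v)\,dv\Big|\le\frac{8\gamma}\rho.$$
The integral depends only on the label, so it cancels in the differences that define the index. By (3), the index error is at most $16C\gamma/\rho+\gamma\le e_\rho$, using $\rho<2$. Clipping to $[-W,W]$ cannot increase the error.

**Part (iii).** If $\kappa=0$, then $2\rho/\eta>1$ and the bound is trivial. Let $\kappa\ge1$. We claim that
$$\mathbb P(-t<\zeta\le-t+\tfrac12)<1/\kappa\qquad\text{for every }t\in(\theta_{\rm hi},\theta_{\rm up}].\tag{8}$$
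Suppose this fails for some $t$.

*Step 1 (The mass stays visible on an interval).* Let $\theta\in(t+\gamma,\,t+\gamma+\frac14)$. On the event in (8), $\theta+\zeta$ lies in $(\gamma,\gamma+\frac34)$. This interval is contained in $(\omega,1-\gamma+\omega)$ for every $\omega\in[0,\gamma]$. Thus
$$h(\theta)\ge1-(1-1/\kappa)^\kappa\ge1-1/e.$$

*Step 2 (Coordinates).* By (A2), some anchor $a$ has $\theta_a=\theta^+$. Put
$$u_1=\theta^+-\theta_{\rm lo},\quad u_2=\theta^+-\theta_{\rm hi},\quad v_1=\theta^+-t-\gamma,\quad v_0=\max\{0,v_1-\tfrac14\}.$$
The definition of $\theta_{\rm up}$ gives
$$v_1\ge\gamma,\qquad 0<u_2-v_1\le C\Delta-\gamma.$$
In particular $\Delta>0$. By Step 1, $h(\theta_a-v)\ge1-1/e$ for $v\in(v_0,v_1)$.

*Step 3 (The nearer end sees the mass more often).* Fix $u\in[u_2,u_1]$, and put $s_0=v_0/u$ and $s_1=v_1/u$. Since $u\le W$, we have $s_1\in[\tau,1]$.

If $s_0<\tau$, then $g(s_0)=0$. Otherwise $s_1-s_0=1/(4u)\ge1/(4W)$, and
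$$g(s_1)-g(s_0)=g(s_1)\,\frac{s_1-s_0}{1+\tau-s_0}.$$
In both cases $g(s_1)-g(s_0)\ge g(s_1)/(4W)$. Moreover, $u-v_1\le(C+1)\Delta-\gamma$ and $\tau u\le\gamma$, so
$$\frac{g(s_1)}u=\frac1{\Lambda(u-v_1+\tau u)}\ge\frac1{2\Lambda C\Delta}.$$
Since $u_1-u_2=\Delta$, the right side of (7) is at least $1/(8W\Lambda C)=25\eta$.

*Step 4 (Contradiction).* Apply (6) at $\theta_{\rm hi}$ and at $\theta_{\rm lo}$, and subtract. On $(0,u_2)$ the difference of the integrands is nonnegative. By (5), the range $(u_2,u_1)$ contributes at most $\eta$ to $H_a(\theta_{\rm lo})$. Therefore
$$H_a(\theta_{\rm hi})-H_a(\theta_{\rm lo})\ge(1-1/e)\,25\eta-\eta>14\eta.$$
But both measured frequencies are within $5\eta$ of the founder's, and each has error at most $\eta$. So the difference is at most $12\eta$. This contradiction proves (8).

*Step 5 (Total mass).* At most $2W$ intervals of the form in (8) cover $(-\theta_{\rm up},-\theta_{\rm hi}]$. Its mass is therefore at most $2W/\kappa$.

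The reflection $(\theta,\zeta,\omega)\mapsto(-\theta,1-\zeta,\gamma-\omega)$ preserves the success of a probe. With the minimizing anchor, the same argument gives the same bound for $[1-\theta_{\rm lo},1-\theta_{\rm dn})$. By (4) and $\kappa\ge\eta/(4\rho)$,
$$\mathbb P(\zeta\in Z)\le2\rho+16W\rho/\eta\le18W\rho/\eta.\qquad\square$$

### 7.3 Proof of Lemma 4.2

**Step 1 (Prices per chart).** For a chart with $s$ prices, let
$$V=\tau^2I+\sum_j(p^j-p^1)(p^j-p^1)^\top.$$
Condition (3) is equivalent to $(p-p^1)^\top V^{-1}(p-p^1)\le1$. Only uncovered prices are appended, so each one at least doubles $\det V$. The trace of $V$ is at most $d(\tau^2+s)$. Hence
$$2^{s-1}\tau^{2d}\le\det V\le(\tau^2+s)^d,$$
and so $s\le m$.

**Step 2 (Number of labels).** There are at most $\log_2(1/\gamma)$ values of $\rho$. Fix one, and split the range of $\theta$ into $W+1$ intervals of length less than 1. Two surveyed shifts $\theta_1\le\theta_2$ in one interval, both with this $\rho$, satisfy
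$$\alpha(\theta_2)\le\alpha(\theta_1)\le\beta(\theta_2)\le\alpha(\theta_2)+\rho+2\gamma.$$
Their values of $\hat\alpha$ thus differ by at most $\rho+4\gamma\le3\rho/2$, and their values of $i$ by at most 12. There are at most $13(W+1)\log_2(1/\gamma)$ labels in all.

**Step 3 (Charts per label).** Any two founders with the same label have true values of $H_a$ that differ by more than $3\eta$ for some anchor $a$. By the Lipschitz bound, their shifts differ by more than $3\eta\gamma$.

Let $\theta_L$ and $\theta_R$ be the extreme shifts of these founders. On $(\theta_L,\theta_R)$ define
$$\Phi(\theta)=\ln\frac{\theta-\theta_L}{\theta_R-\theta}.$$
We claim that for $\theta_L<\theta_1<\theta_2<\theta_R$ and every anchor $a$,
$$|H_a(\theta_2)-H_a(\theta_1)|\le\eta+\Phi(\theta_2)-\Phi(\theta_1).\tag{9}$$

If $\theta_a\in[\theta_L,\theta_R]$, both values lie in $[0,\eta]$ by (5).

If $\theta_a>\theta_R$, put $u_R=\theta_a-\theta_R$ and $u_j=\theta_a-\theta_j$. In (6), the range $v>u_R$ contributes a number in $[0,\eta]$ to each value. By (7), the contributions of the range $v\le u_R$ differ by at most
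$$\int_{u_2}^{u_1}g(u_R/u)\frac{du}u\le\frac1\Lambda\int_{u_2}^{u_1}\frac{du}{u-u_R}=\frac1\Lambda\ln\frac{\theta_R-\theta_1}{\theta_R-\theta_2}.$$
The case $\theta_a<\theta_L$ is symmetric. This proves (9).

By (9), the founders other than the two extreme ones have values of $\Phi$ more than $2\eta$ apart. They also satisfy $|\Phi|\le\ln(W/(\eta\gamma))$. So a label has at most $3+\eta^{-1}\ln(W/(\eta\gamma))$ charts. Multiplying by the bound of Step 2 and using (2) gives $G=\tilde O(W^2\sqrt d)$. $\square$

### 7.4 Proof of Proposition 5.1

**Step 1 (Concentration).** We use three families of bounds.

- For $N$ i.i.d. samples from any law, $\mathbb P(\sup|\hat F-F|>\gamma)\le2e^{-2N\gamma^2}$ by [14]. Apply this to each survey, conditionally on the past.
- Hoeffding's inequality bounds the error of each probe frequency, conditionally on the label.
- Whether a round adds a bit to a given table entry is decided before that round's noise is drawn. By the Azuma–Hoeffding inequality, the first $N$ bits of an entry have a sum within $\sqrt{NL}$ of the sum of their conditional means.

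Each bound fails with probability at most $2e^{-2L}$. Number each route's charts in order of creation. There are at most $T$ surveys, at most $M(T(2W+2)/\gamma)^q$ possible table entries, and at most $T$ values of $N$. By the choice of $L$, all the bounds hold together with probability at least $1-\delta$. We work on this event, on which all completed surveys are accurate.

**Step 2 (Bias from pooling).** Fix a certified price $p$, a tuple $I=(r_1,\dots,r_\ell)$ and $z\in R_I(p)$. For the chart used on route $r_j$, let $Z_j$ and $e_j$ be the current interval and error bound from Lemma 4.1. Let $\theta_j^1$ be the shift of its founder.

The $j$-th factor of $Y_p(z)$ equals $\mathbf 1\{\zeta_{r_j}>t\}$, where
$$t=z_j+\iota_{r_j}(p)-\langle b_{r_j},p\rangle.$$
By Lemma 4.1, $t$ lies in the interval
$$Z_j\cap[z_j-\theta_j^1-e_j,\ z_j-\theta_j^1+e_j].$$
The same holds for every earlier bit in this entry, since earlier prices remain covered. Let $\psi_j(z_j)$ be the probability that $\zeta_{r_j}$ lies in this interval.

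Two threshold indicators can differ only if the noise lies between their thresholds. The conditional mean of each stored bit is therefore within $\sum_j\psi_j(z_j)$ of $\mathbb EY_p(z)$. Together with Step 1, this gives
$$|\bar Y(z)-\mathbb EY_p(z)|\le\sqrt{\frac{2L}{N(z)+1}}+\sum_j\psi_j(z_j).\tag{10}$$
The bound also holds when $N(z)=0$, because $L\ge1$.

Each value of the noise belongs to at most $2e_j/\gamma+1$ of these intervals. Hence, by Lemma 4.1,
$$\gamma\sum_{z_j\in\gamma\mathbb Z}\psi_j(z_j)\le(2e_j+\gamma)\,\mathbb P(\zeta_{r_j}\in Z_j)\le2\epsilon+\gamma.\tag{11}$$

**Step 3 (Accuracy).** The sum $\gamma^\ell\sum_{z\in R_I(p)}Y_p(z)$ factorizes over the coordinates. Its $j$-th factor is
$$\gamma\cdot\#\{z_j\in\gamma\mathbb Z:\ 3\gamma<z_j+\iota_{r_j}(p)<\min(x_{r_j},1-3\gamma)\}.$$
This is nonnegative and lies in $[x_{r_j}-7\gamma,\,x_{r_j}]$. So the expectation of the sum is within $7\ell\gamma$ of $\mu_I(p)$.

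Each side of $R_I(p)$ has at most $1/\gamma$ grid points. Summing (10) and using (11),
$$|\hat\mu_I(p)-\mu_I(p)|\le\mathrm{wid}_I(p)+\ell(2\epsilon+8\gamma)\le4q\epsilon.$$
Part (i) follows from the normalization in (A3).

**Step 4 (Number of records).** Charge each record to one tuple $I$ with $\mathrm{wid}_I(p)>\epsilon$. Fix $I$, of length $\ell$, and suppose $N_I$ records are charged to it. Its tables have at most $\mathcal V/\gamma^\ell$ entries in total, where $\mathcal V=(G(2W+2))^q$.

Let $n_\sigma$ count the charged records that update entry $\sigma$. Then $\gamma^\ell\sum_\sigma n_\sigma\le N_I$. Before the $s$-th such update, the count of the entry is at least $s-1$. By Cauchy–Schwarz,
$$\epsilon N_I\le\gamma^\ell\sum_\sigma\sum_{s=1}^{n_\sigma}\sqrt{2L/s}\le2\sqrt{2L}\,\gamma^\ell\sum_\sigma\sqrt{n_\sigma}\le2\sqrt{2L\mathcal VN_I}.$$
Thus $N_I\le8L\mathcal V/\epsilon^2$. The total number of records is $\tilde O(M(\sqrt d\,W^3)^q/\epsilon^2)$.

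**Step 5 (Cost of surveys).** By Lemma 4.2, there are at most $nmG+1=\tilde O(nd^{3/2}W^2)$ surveys, counting one that the horizon may interrupt. By (2), each spends $\tilde O(d^2W^6/\epsilon^2)$ rounds at its own price.

Since $\kappa\le\eta/(16\gamma)$, each spends
$$\tilde O\big(A/(\eta\gamma)\big)=\tilde O(Ad^{3/2}W^4/\epsilon)$$
rounds on probes. The totals are $\tilde O(nd^{7/2}W^8/\epsilon^2)$ and $\tilde O(And^3W^6/\epsilon)$. With Step 4, this proves (ii). $\square$

### 7.5 Proof of Theorem 3.1 and Corollary 3.2

If $T<4D$, the trivial bound $2T\le4\sqrt{DT}$ suffices. Otherwise $\epsilon_{\min}$ is within a factor 2 of $\sqrt{D/T}$. There are at most $T$ levels, so Proposition 5.1 holds at all of them with probability at least $1-\delta$. On this event, for every $p\in P_0$ and every $j$,
$$f_j(p)-8q\epsilon(p)\le f_j^-(p)\le f_j(p).$$

The point of $P_0$ that approximates $p^*$ therefore qualifies in step 2. Its value of $f_0^-$ is at most $f_0(p^*)+1/T$. So the chosen price satisfies
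$$\mathrm{Gap}(p)\le8q\epsilon(p)+1/T.$$

At level $\epsilon$, the $\tilde O(D/\epsilon^2)$ rounds at chosen prices each have gap at most $16q\epsilon+1/T$. The $\tilde O(D/\epsilon)$ probe rounds each have gap at most 2. Rounds outside Update have gap at most $8q\epsilon_{\min}+1/T$. Summing over the levels,
$$\mathrm{Reg}_T\le\sum_\epsilon\tilde O(D/\epsilon)+8q\epsilon_{\min}T+1=\tilde O(\sqrt{DT}).$$
For ONP, $D=O(n^{9/2}W^8)$. This proves the theorem.

For the corollary, choose $P_0$ with tolerance $\epsilon/2$ and use the single level $\epsilon/(8q)$. Call Update while some price in $P_0$ is uncertified. The bound in Proposition 5.1(ii) depends on the horizon only through logarithms, so some horizon $T=\tilde O(D/\epsilon^2)$ exceeds it. The loop then ends with all of $P_0$ certified.

Extend the estimates from $P_0$ to $P$ through the approximating points. Their error is at most $\epsilon$. Minimizing $\hat f_0$ subject to $\hat f_j\le\epsilon$ for $j\ge1$ gives a price with gap at most $2\epsilon$. $\square$

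### 7.6 Proof of Theorem 3.3

**Part (i).** We use the change-of-measure method of [15, Ch. 15]. Let $d=k+1$, $K=2^k$ and $\nu=\frac14\min\{1,\sqrt{K/T}\}$. For each vertex $v\in\{1\}\times\{0,1\}^k$, define an instance by
$$x=\Pi(4\|p-v\|_1+\xi),\qquad \xi=\begin{cases}-4d&\text{with probability }1/2,\\-1&\text{with probability }\nu,\\1&\text{with probability }1/2-\nu.\end{cases}$$
On the cube, $4\|p-v\|_1$ is affine with coefficients $\pm4$, and its first coefficient is $-4$. So this is an instance of (A1) with $W=4d$.

The *null* instance moves the mass at $-1$ to $1$. Its flow is Bernoulli$(1/2)$ at every price. All instances use the objective
$$3f_0(p)=\mathbb Ex+\min\{1,\ \mathrm{dist}_{\ell_1}(p,\{0,1\}^d)\}+\nu p_1/2,$$
where $p_1$ denotes the first coordinate. We measure gaps in units of $3f_0$. Let $R_0$ and $R_v$ be the expected regrets in these units.

Instance $v$ differs from the null only on the ball $\|p-v\|_1<1/2$, and these balls are disjoint. Outside its ball, the gap under $v$ is at least $\nu/2$. Under the null, $p=0$ is optimal. Inside the ball there are two cases.

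- If $\|p-v\|_1\le1/4$, the null gap is at least $3\nu/8$. The one-round divergence of the null from $v$ is $-\frac12\ln(1-4\nu^2)\le3\nu^2$.
- If $1/4<\|p-v\|_1<1/2$, the null gap is at least $1/4$. The divergence is $-\frac12\ln(1-2\nu)\le2\nu$.

In both cases the divergence is at most $8\nu$ times the null gap. Some ball accounts for at most $R_0/K$ of the null regret. For its centre $v$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le8\nu R_0/K.$$

Let $E$ be the event that at least $T/2$ prices fall in this ball. The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_v(E^c)\ge\frac12e^{-\mathrm{KL}}$. Hence
$$R_0+R_v\ge\frac{3\nu T}{16}\big(\mathbb P_0(E)+\mathbb P_v(E^c)\big)\ge\frac{3\nu T}{32}\,e^{-8\nu R_0/K}.$$
Either $R_0\ge\nu T$, or $8\nu R_0/K\le8\nu^2T/K\le1/2$. In both cases
$$\max\{R_0,R_v\}=\Omega(\nu T)=\Omega\big(\min\{T,\sqrt{KT}\}\big).$$

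**Part (ii).** Take one route with constant latency, no regularization, and $x=\Pi(\zeta-p)$ on $P=[0,1]$. Let $f_0=\mathbb Ex/2$ and $f_1=1/4-\mathbb Ex/2$. With $\nu=1/(8\sqrt T)$, consider the two laws under which $\zeta$ equals $0,1,2$ with probabilities $\frac14\mp\nu,\ \frac12,\ \frac14\pm\nu$.

Then $\mathbb Ex=(1-p)/2+1/4\pm\nu$ and $\mathrm{Gap}(p)=|\mathbb Ex-1/2|/2$. At every price, the two gaps sum to at least $\nu$.

The two noise laws have divergence at most $32\nu^2$. By Pinsker's inequality, the two laws of the history are within total variation $1/2$. The expected regrets therefore sum to at least $\nu T/2$, and one of them is at least $\sqrt T/32$. $\square$
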